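# A Short Proof of Mittag-Leffler Stability for Fractional-order Interval Implicit Projection Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Huang studied interval implicit projection neural networks of order $\alpha\in(0,1)$ whose constraint sets are linearly translated boxes. Under step-size and weighted diagonal dominance conditions, they showed that every admissible choice of coefficients gives a unique equilibrium point, which is globally Mittag-Leffler stable. This paper gives a short, self-contained proof under the same assumptions and with the same rate. The stability proof looks at a single instant, at which the error most exceeds the claimed bound. It rests on a scalar extremum principle, proved here by Fubini's theorem and scaling. No fractional chain-rule inequality, Lyapunov theorem, Laplace transform or sign property of Mittag-Leffler functions is used, and solutions need only be continuous.

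**Key Words and Phrases:** Implicit projection neural networks, Caputo derivative, extremum principle, Mittag-Leffler stability.

## 1 Introduction

The subject of this paper is the fractional-order interval implicit projection neural network (FIIPNN) of Wu, Li and Huang [1]:

$$
\begin{cases}
{}^C_0D_t^\alpha x(t)=P_{K_1(x(t))}\big[x(t)-\rho(Ax(t)+A^*y(t))-\rho a\big]-x(t), & x(0)=x_0\in\mathbb R^n,\\[2pt]
{}^C_0D_t^\alpha y(t)=P_{K_2(y(t))}\big[y(t)-\lambda(By(t)+B^*x(t))-\lambda b\big]-y(t), & y(0)=y_0\in\mathbb R^m.
\end{cases}\tag{1.1}
$$

Here $0<\alpha<1$, $\rho,\lambda>0$, $a\in\mathbb R^n$ and $b\in\mathbb R^m$. The sets $K_1(x)$ and $K_2(y)$ are nonempty, closed and convex, and $P$ denotes Euclidean projection. The matrices are called *admissible* if they obey prescribed entrywise bounds

$$
\underline A\le A\le\overline A,\qquad \underline{A^*}\le A^*\le\overline{A^*},\qquad \underline B\le B\le\overline B,\qquad \underline{B^*}\le B^*\le\overline{B^*}.
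$$

Two earlier models are contained in (1.1).

(i) Constant constraint sets give the interval network of Wu, Zou and Huang [2].

(ii) A single equation with a fixed matrix and a constant constraint set gives the projective system of Wu and Zou [3].

The main results of [1] are the existence and uniqueness of an equilibrium point and its global Mittag-Leffler stability, under assumptions (A₁)–(A₄) of Section 3. The first is proved there by a contraction estimate. For the second, the estimate is repeated for a Lyapunov function and combined with two results of Zhang, Yu and Wang [4]: an inequality for the Caputo derivative of $|x(t)|$, and a fractional Lyapunov theorem of the type introduced in [5]. The inequality is stated for $C^1$ functions on $[0,\infty)$, whereas nonconstant solutions of (1.1) have a $t^\alpha$ singularity at $0$.

Later work offers two ways around such regularity problems. The first is to extend the Lyapunov calculus. Tuan and Trinh [6] and Gomoyunov [7] treat differentiable convex Lyapunov functions. Feng, Li, Liu and Xu [8] treat the positive part by a double mollification, and Shi and Zhou [9] prove a general Lyapunov theorem. The second way is variation of constants, as in Cong, Tuan and Trinh [10]. To obtain the bound of [1] from that formula, one needs its Mittag-Leffler kernel to be nonnegative, which follows from Pollard's complete monotonicity theorem [11].

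Our aim is a proof that needs neither of these. We make the contraction estimate once and never take the fractional derivative of a norm. Instead, we freeze the signs of the error at one instant and apply a scalar extremum principle (Lemma 2.1) to the resulting *linear* function of the error. Apart from elementary integration theory, the only theorem quoted is Banach's contraction principle.

Several ingredients are known.

- The weighted $\ell^1$ contraction is that of [1], written in matrix form.
- Lemma 2.1 is due to Luchko [12] for differentiable functions. In the generality used here it is [8, Theorem 2.1(iii)], the closest earlier result, where it is deduced from the inequality for the positive part. It also follows from Vainikko's characterization of fractional differentiability [13]. Its use for scalar comparison is standard; see [10, Section 5].
- Sign functionals are standard in integer-order contraction theory; see [14].
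- The integral in the proof of Lemma 2.1 is, up to a constant, a Marchaud derivative. Evaluating such derivatives by Fubini's theorem and scaling is classical [15].

The simplification comes from combining these ingredients as described, and from taking the Marchaud derivative of an order *below* $\alpha$. At such an order every integral converges absolutely, so no smoothing or regularity theory is required.

Section 2 fixes the definitions and proves the extremum principle. Section 3 proves the two main theorems, and Section 4 contains two examples.

## 2 Preliminaries

Put $k(r)=r^{\alpha-1}/\Gamma(\alpha)$ for $r>0$ and $k(r)=0$ for $r\le0$. The Riemann–Liouville integral, the Caputo derivative and the Mittag-Leffler function are

$$
I^\alpha f(t)=\int_0^tk(r)f(t-r)\,dr,\qquad {}^C_0D_t^\alpha z=I^{1-\alpha}z',\qquad E_\alpha(s)=\sum_{j=0}^\infty\frac{s^j}{\Gamma(\alpha j+1)}.
$$

Euler's beta integral gives $I^\alpha I^{1-\alpha}=I^1$. Applied term by term to the series, it also shows that, for real $C$ and $\nu$,

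$$
\varphi(t)=C\,E_\alpha(\nu t^\alpha)\quad\text{satisfies}\quad\varphi=C+\nu I^\alpha\varphi.\tag{2.1}
$$

This is the only property of $E_\alpha$ used in the proofs of the theorems.

**Definition 2.1.** Let $F:\mathbb R^N\to\mathbb R^N$ be continuous. A *solution* of ${}^C_0D_t^\alpha z=F(z)$, $z(0)=z_0$, is a continuous function on $[0,\infty)$ such that

$$
z=z_0+I^\alpha F(z).\tag{2.2}
$$

An *equilibrium point* is a zero of $F$.

This is the usual integral formulation. If a locally absolutely continuous function satisfies the differential equation almost everywhere, then applying $I^\alpha$ gives (2.2). Remark 3.2 proves the converse for our system.

**Definition 2.2** ([5]). The system is *globally Mittag-Leffler stable* at an equilibrium point $z^*$ if there are constants $\nu,p>0$ and a locally Lipschitz function $\omega\ge0$ with $\omega(0)=0$ such that every solution satisfies

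$$
\|z(t)-z^*\|_1\le\big[\omega(z(0)-z^*)\,E_\alpha(-\nu t^\alpha)\big]^p,\qquad t\ge0,
$$

where $\|z\|_1=\sum_i|z_i|$.

**Lemma 2.1.** *Let $t>0$, let $f:[0,t]\to\mathbb R$ be continuous, and let $u=u(0)+I^\alpha f$. If $u\le u(t)$ on $[0,t]$, then $f(t)\ge0$.*

**Proof.** Extend $u$ by the value $u(0)$ to negative times. Then, for all $s>0$,

$$
u(t)-u(t-s)=\int_0^t\big(k(r)-k(r-s)\big)f(t-r)\,dr.
$$

Let $0<\beta<\alpha$. Integrate against $s^{-1-\beta}\,ds$, exchange the integrals and substitute $s=r\sigma$. Since $k$ is homogeneous of degree $\alpha-1$, we get

$$
\int_0^\infty\frac{u(t)-u(t-s)}{s^{1+\beta}}\,ds=c_\beta\int_0^tr^{\alpha-\beta-1}f(t-r)\,dr,
\qquad c_\beta=\int_0^\infty\frac{k(1)-k(1-\sigma)}{\sigma^{1+\beta}}\,d\sigma.\tag{2.3}
$$

Fubini's theorem applies because $r^{\alpha-\beta-1}$ is integrable on $(0,t)$ and the integral defining $c_\beta$ converges absolutely. Indeed, its integrand is $O(\sigma^{-\beta})$ at $0$, $O(|1-\sigma|^{\alpha-1})$ at $1$, and $O(\sigma^{-1-\beta})$ at infinity.

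Identity (2.3) holds for every continuous $f$. The choice $f\equiv1$, for which $u$ is strictly increasing on $[0,t]$, shows that $c_\beta>0$.

For the given $f$, the left side of (2.3) is nonnegative. Substituting $r=t\sigma^{1/(\alpha-\beta)}$ on the right therefore gives

$$
\int_0^1f\big(t-t\sigma^{1/(\alpha-\beta)}\big)\,d\sigma\ge0.
$$

As $\beta\uparrow\alpha$, this integral tends to $f(t)$ by dominated convergence. $\square$

## 3 Main results

The assumptions are those of [1].

**(A₁)** $K_1(x)=H_1x+K_1$ and $K_2(y)=H_2y+K_2$, where $H_1=(h_{ij})_{n\times n}$, $H_2=(l_{ij})_{m\times m}$, and $K_1,K_2$ are boxes, that is, products of nonempty compact intervals.

**(A₂)** $1-\rho\overline a_{ii}\ge h_{ii}$ for $1\le i\le n$.

**(A₃)** $1-\lambda\overline b_{jj}\ge l_{jj}$ for $1\le j\le m$.

**(A₄)** For some positive weights $\mu_1,\dots,\mu_n,\tau_1,\dots,\tau_m$, all the numbers

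$$
\begin{aligned}
\xi_i&=1-\rho\underline a_{ii}-h_{ii}+|h_{ii}|+\sum_{j\ne i}\frac{\mu_j}{\mu_i}\big(\widetilde a_{ji}+|h_{ji}|\big)+\sum_{j=1}^m\frac{\tau_j}{\mu_i}\lambda\widetilde{b^*}_{ji}\qquad(1\le i\le n),\\
\zeta_j&=1-\lambda\underline b_{jj}-l_{jj}+|l_{jj}|+\sum_{i\ne j}\frac{\tau_i}{\tau_j}\big(\widetilde b_{ij}+|l_{ij}|\big)+\sum_{i=1}^n\frac{\mu_i}{\tau_j}\rho\widetilde{a^*}_{ij}\qquad(1\le j\le m)
\end{aligned}
$$

lie in $(0,1)$. Here $\widetilde a_{ji}$, $\widetilde b_{ij}$, $\widetilde{a^*}_{ij}$, $\widetilde{b^*}_{ji}$ are the respective maxima of $|\rho a_{ji}+h_{ji}|$, $|\lambda b_{ij}+l_{ij}|$, $|a^*_{ij}|$, $|b^*_{ji}|$ over the admissible intervals. By convexity, each is attained at an endpoint.

Set

$$
\kappa=\max\{\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_m\},\qquad\theta=1-\kappa>0.
$$

Let $w=(\mu_1,\dots,\mu_n,\tau_1,\dots,\tau_m)^\top$ and $\|z\|_w=\sum_iw_i|z_i|$. Only ratios of weights occur in (A₄), so we normalize $\min_iw_i=1$. Then $\|z\|_1\le\|z\|_w$.

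For admissible matrices, write $K=K_1\times K_2$ and

$$
z=\begin{pmatrix}x\\y\end{pmatrix},\quad
H=\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix},\quad
M=\begin{pmatrix}\rho A&\rho A^*\\\lambda B^*&\lambda B\end{pmatrix},\quad
q=\begin{pmatrix}\rho a\\\lambda b\end{pmatrix}.
$$

Translations preserve distances, so $P_{v+K}[z]=v+P_K[z-v]$. Hence (1.1) becomes

$$
{}^C_0D_t^\alpha z=T(z)-z,\qquad T(z)=Hz+P_K\big[(\mathrm{Id}-H-M)z-q\big].\tag{3.1}
$$

### 3.1 Existence and uniqueness of the equilibrium point

**Theorem 3.1.** *Let (A₁)–(A₄) hold. For every admissible choice of matrices,*

$$
\|T(z)-T(\bar z)\|_w\le\kappa\|z-\bar z\|_w\qquad(z,\bar z\in\mathbb R^{n+m}).\tag{3.2}
$$

*For that choice, FIIPNN (1.1) has exactly one equilibrium point $z^*$, and exactly one solution for each initial value.*

**Proof.** Absolute values and inequalities of vectors and matrices are understood entrywise. Projection onto a box truncates each coordinate to an interval, so $|P_K[v]-P_K[\bar v]|\le|v-\bar v|$. Consequently

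$$
|T(z)-T(\bar z)|\le G\,|z-\bar z|,\qquad G=|H|+|\mathrm{Id}-H-M|.\tag{3.3}
$$

Consider column $i\le n$ of $G$. By (A₂), $1-h_{ii}-\rho a_{ii}\ge0$, so its diagonal entry is at most $|h_{ii}|+1-h_{ii}-\rho\underline a_{ii}$. Its other entries are at most $|h_{ji}|+\widetilde a_{ji}$ in row $j\le n$, and at most $\lambda\widetilde{b^*}_{ji}$ in row $n+j$. Thus $(w^\top G)_i\le\xi_i\mu_i$. In the same way, (A₃) gives $(w^\top G)_{n+j}\le\zeta_j\tau_j$. Therefore

$$
w^\top G\le\kappa\,w^\top.\tag{3.4}
$$

Multiplying (3.3) by $w^\top$ proves (3.2). By Banach's principle, $T$ has exactly one fixed point $z^*$.

For solutions we use Bielecki's exponential weight [16]. Fix $t_1>0$, put $\gamma=2^{1/\alpha}$, and give $C([0,t_1],\mathbb R^{n+m})$ the norm $\max_t\exp(-\gamma t)\|z(t)\|_w$. Since $\int_0^\infty k(r)\exp(-\gamma r)\,dr=\gamma^{-\alpha}=\frac12$, the map

$$
Sz=z_0+I^\alpha\big(T(z)-z\big)
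$$

has Lipschitz constant at most $(1+\kappa)/2<1$. Its unique fixed points for different $t_1$ agree on common intervals, and so define the unique solution on $[0,\infty)$. $\square$

### 3.2 Global Mittag-Leffler stability

**Theorem 3.2.** *Let (A₁)–(A₄) hold. For every admissible choice of matrices, any two solutions $z,\bar z$ of FIIPNN (1.1) satisfy*

$$
\|z(t)-\bar z(t)\|_w\le\|z(0)-\bar z(0)\|_w\,E_\alpha(-\theta t^\alpha),\qquad t\ge0.\tag{3.5}
$$

*In particular, (1.1) is globally Mittag-Leffler stable, with*

$$
\|z(t)-z^*\|_1\le\|z(0)-z^*\|_w\,E_\alpha(-\theta t^\alpha),\qquad t\ge0.\tag{3.6}
$$

**Proof.** Put $e=z-\bar z$ and $\varphi(s)=\|e(0)\|_wE_\alpha(-\theta s^\alpha)$. Suppose that (3.5) fails at some time $t_1$, and let $t$ maximize the continuous function $\|e\|_w-\varphi$ on $[0,t_1]$. The maximum is positive and the value at $0$ is zero, so $t>0$.

Freeze the signs at this instant by setting

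$$
L(v)=\sum_iw_i\operatorname{sgn}(e_i(t))\,v_i.
$$

This linear functional satisfies $L(v)\le\|v\|_w$, with equality for $v=e(t)$. Hence $u=L(e)-\varphi$ satisfies

$$
u(s)\le\|e(s)\|_w-\varphi(s)\le\|e(t)\|_w-\varphi(t)=u(t),\qquad0\le s\le t.
$$

By (2.1), (2.2) and linearity, $u=u(0)+I^\alpha f$ with the continuous function

$$
f=L\big(T(z)-T(\bar z)\big)-L(e)+\theta\varphi.
$$

Lemma 2.1 and (3.2) now give

$$
0\le f(t)\le\kappa\|e(t)\|_w-\|e(t)\|_w+\theta\varphi(t)=-\theta\big(\|e(t)\|_w-\varphi(t)\big)<0.
$$

This contradiction proves (3.5). Taking the constant solution $\bar z\equiv z^*$ gives (3.6), which is Definition 2.2 with $\omega=\|\cdot\|_w$, $\nu=\theta$ and $p=1$. $\square$

**Remark 3.1.** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [1], and (3.6) is the final estimate of [1], with the same $\theta$ and normalized weights. The inequality $E_\alpha(-\theta t^\alpha)\ge0$ was not assumed. It follows from (3.5) on taking distinct initial values.

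**Corollary 3.1.** *Let (A₁) hold and fix the matrices in (1.1), where the $y$-equation may be absent. If (3.4) holds for some $\kappa\in[0,1)$ and some $w$ with $\min_iw_i=1$, then the conclusions of Theorems 3.1 and 3.2 hold for these matrices, with $\theta=1-\kappa$.*

**Proof.** Assumptions (A₂)–(A₄) were used only to obtain (3.4) with $\kappa<1$. $\square$

The case $H=0$ gives the two corollaries of [1], which concern models (i) and (ii) with box constraints.

**Remark 3.2.** Although the proofs do not need it, the solution in Theorem 3.1 also satisfies (1.1) pointwise for $t>0$. To see this, put $F=T-\mathrm{Id}$, which is $2$-Lipschitz, and $\psi(t)=\frac12\|F(z_0)\|_wE_\alpha(2t^\alpha)$. Consider the nonempty closed set of continuous functions with

$$
z(0)=z_0,\qquad\|z(t)-z(s)\|_w\le\psi(t)-\psi(s)\quad(0\le s\le t\le t_1).
$$

For such $z$ we have $\|F(z)\|_w\le2\psi$. By (2.1),

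$$
\|Sz(t)-Sz(s)\|_w\le2\int_0^sk(r)\big(\psi(t-r)-\psi(s-r)\big)\,dr+2\int_s^tk(r)\psi(t-r)\,dr=\psi(t)-\psi(s).
$$

The set is thus invariant under $S$ and contains the solution. Hence the solution is locally absolutely continuous, with $\|z'\|_w\le\psi'$ almost everywhere.

Applying $I^{1-\alpha}$ to (2.2) gives $I^1I^{1-\alpha}z'=I^1F(z)$, so $I^{1-\alpha}z'=F(z)$ almost everywhere. The left side is a convolution of two functions that are integrable near $0$ and locally bounded on $(0,\infty)$. It is therefore continuous on $(0,\infty)$, and equality holds for all $t>0$.

## 4 Numerical examples

The first example evaluates the bound, and the second shows that it can be attained.

**Example 4.1.** Take the data of [1, Example 4.2]. There is no $y$-equation, $\alpha=0.9$, $\rho=0.25$, $a=(-4.8,0)^\top$, $K_1=[0,2.5]\times[0,0.5]$, and

$$
\underline A=\begin{pmatrix}3.7&-1.1\\-1.8&3.1\end{pmatrix},\qquad
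\overline A=\begin{pmatrix}4.6&1.3\\3.8&3.4\end{pmatrix},\qquad
H=\begin{pmatrix}-0.2&0\\0&0.11\end{pmatrix}.
$$

With $w=(2,1)^\top$, every admissible $A$ gives

$$
G\le\begin{pmatrix}0.475&0.325\\0.95&0.225\end{pmatrix},\qquad w^\top G\le(1.9,\ 0.875)\le0.95\,w^\top.
$$

Corollary 3.1 yields $\|x(t)-x^*\|_w\le\|x_0-x^*\|_w\,E_{0.9}(-0.05\,t^{0.9})$.

**Example 4.2.** Let $n=m=1$, $\rho=\lambda=1$, $H=0$, $a=b=0$ and $K=[-1,1]^2$. Take the degenerate intervals $A=B=\delta\in(0,1)$ and $A^*=B^*=0$. Then (A₁)–(A₄) hold with $w=(1,1)^\top$ and $\theta=\delta$, and $T(z)=(1-\theta)z$ on $K$.

Remark 3.1 and (2.1) give $0\le E_\alpha(-\theta t^\alpha)\le1$. For $z_0\in K$, the function $E_\alpha(-\theta t^\alpha)z_0$ therefore stays in $K$, and by (2.1) it is the solution. Since $z^*=0$, equality holds in (3.6) for all $t\ge0$.
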